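# The Price of the Coin: PAGE-PG Has No Safe Step-Size for Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopless variance-reduced methods replace an outer loop with a coin flip, a change generally regarded as harmless. We ask whether it is harmless for the return of the policies produced by PAGE-PG. Consider tabular softmax policies on any finite MDP with positive rewards and a suboptimal action. We prove that the expected suboptimality after $T$ iterations is at least $(\log T)^{-1-o(1)}$, for every constant step-size, pair of batch-sizes, switching probability in $(0,1)$ and initialization. On two-armed bandits this is the exact rate of a uniformly chosen iterate. Defensive importance sampling improves that rate only to $\exp(-\Theta((\log T)^{3/4}))$. In contrast, the double-loop and momentum counterparts of PAGE-PG attain $\mathcal O(\log T/T)$ on bandits for all small step-sizes. A state-dependent switch recovers this rate and retains the $\mathcal O(\epsilon^{-3})$ sample complexity for stationarity.

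## 1. Introduction

Variance-reduced policy gradient methods compute an accurate gradient estimate from time to time and carry it forward with importance-weighted corrections. SRVRPG (Xu et al., 2020) refreshes the estimate every $m$ iterations. PAGE-PG (Gargiani et al., 2022) uses the same corrections, but refreshes with probability $p$ at each iteration. Both find an $\epsilon$-stationary policy with $\mathcal O(\epsilon^{-3})$ trajectories when the importance weights have uniformly bounded variance. Gargiani et al. recommend small step-sizes to control the weights in practice. They also suggest that adaptive switching probabilities may outperform predefined ones.

Stationarity says little about a softmax policy, since every nearly deterministic policy is nearly stationary. We therefore ask: *if the method is left running and judged by its return, is the coin as good as the loop it replaces?*

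The answer is no, and the gap is exponential. The coin permits arbitrarily long runs of corrections. During such a run, steps and importance weights can amplify each other, however small the step-size is.

**Main contributions.**

- We prove that PAGE-PG has regret at least $T/(\log T)^{1+o(1)}$ on every finite MDP with positive rewards and a suboptimal action. The bound also covers a broad class of predefined switching and batch-size schedules.
- On two-armed bandits we prove matching upper and lower bounds for PAGE-PG and for its defensive variant. The resulting exponents do not depend on the hyperparameters.
- We show that SVRPG, SRVRPG, STORM-PG and an adaptive version of the switch have logarithmic regret on bandits for small step-sizes.

## 2. Problem Setting

**Markov Decision Process.** We consider finite state and action spaces $\mathcal S,\mathcal A$, a horizon $H<\infty$, a discount factor $\gamma\in(0,1)$ and rewards $|r(s,a)|\le R$. The policy is the tabular softmax $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. It induces a distribution $p(\tau|\theta)$ on trajectories $\tau=(s_h,a_h)_{h<H}$. We write $r_h=r(s_h,a_h)$, and $\tau_{0:h}$ for the prefix ending with $a_h$.

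Let $V(\theta)=\mathbb E\sum_h\gamma^hr_h$ and $V^*=\sup_\theta V(\theta)$, which is the optimal value over stationary policies. A $K$-armed *bandit* has one state, $K$ actions and $H=1$. In that case $r_a$ denotes the reward of arm $a$.

**Policy Gradient.** Put $Z_{\theta,h}=\nabla\log p(\tau_{0:h}|\theta)$ and $\omega_h=p(\tau_{0:h}|\theta)/p(\tau_{0:h}|\theta')$. The GPOMDP estimator and its correction are

$$g(\tau|\theta)=\sum_h\gamma^hr_hZ_{\theta,h},\qquad \psi(\tau|\theta,\theta')=\sum_h\gamma^hr_h\,(Z_{\theta',h}-\omega_hZ_{\theta,h}).$$

For $\tau\sim p(\cdot|\theta')$, the mean of $\psi$ is $\nabla V(\theta')-\nabla V(\theta)$. On a bandit,

$$\psi(a|\theta,\theta')=r_a\,\frac{\nabla\pi_{\theta'}(a)-\nabla\pi_\theta(a)}{\varpi(a)},\tag{1}$$

where $\varpi=\pi_{\theta'}$ is the sampling distribution.

**Notation.** A bar denotes a batch average. The positive constants $c,C$ may change between lines. They may depend on the MDP, the initialization and the hyperparameters, but not on $T$.

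## 3. Related Work

Kovalev et al. (2020) showed that loopless SVRG retains the guarantees of its double-loop version. Li et al. (2021) obtained optimal non-convex rates with the loopless PAGE estimator. In policy optimization, Zhang et al. (2021) removed the assumption on the weights by truncating steps, and Paczolay et al. (2024) removed it by defensive sampling. Cesani et al. (2026) prove a common $\tilde{\mathcal O}(\epsilon^{-2})$ global guarantee for the defensive versions of PAGE-PG and STORM-PG. Their result assumes weak gradient domination and tunes the hyperparameters to $\epsilon$.

The closest work concerns REINFORCE on softmax bandits. With a unique optimal arm, it converges almost surely for every constant step-size (Mei et al., 2024). Baudry et al. (2025) prove logarithmic regret for small step-sizes when the gaps are equal, and polynomial lower bounds for large step-sizes. Lattimore (2026) treats general gaps with a horizon-dependent step-size, and Jia and Ouyang (2026) obtain logarithmic regret in a diffusion model. Premature commitment to an action, and its dependence on the reward baseline, were studied by Chung et al. (2021).

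The REINFORCE lower bounds just mentioned require a step-size that is too large for the instance. Ours hold for every step-size. We know of no earlier result that separates the coin from the loop in policy optimization.

### 3.1 Variance-Reduced REINFORCE-type Methods

All methods below update $\theta_{t+1}=\theta_t+\eta v_t$ and begin with a *refresh*, which sets $v_t=\bar g(\cdot|\theta_t)$ using $N$ trajectories. Corrections use $B$ trajectories from $\theta_t$. An *epoch* runs from one refresh to the next.

**SVRPG** (Papini et al., 2018) refreshes every $m$ iterations. In between, it sets $v_t=v_{t'}+\bar\psi(\cdot|\theta_{t'},\theta_t)$, where $t'$ is the last refresh.

**SRVRPG** (Xu et al., 2020) has the same schedule and uses

$$v_t=v_{t-1}+\bar\psi(\cdot|\theta_{t-1},\theta_t).\tag{2}$$

**STORM-PG** (Yuan et al., 2020) never refreshes again. It sets $v_t=\alpha\bar g+(1-\alpha)(v_{t-1}+\bar\psi)$ with $\alpha\in(0,1)$, computing both averages on the small batch.

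**PAGE-PG** (Gargiani et al., 2022) refreshes with probability $p_t$ and otherwise uses (2).

**DEF-PG** (Paczolay et al., 2024) modifies PAGE-PG by sampling corrections from a mixture. On a bandit it uses (1) with $\varpi=\alpha\pi_{\theta'}+(1-\alpha)\pi_\theta$ and $\alpha\in(0,1)$. Its corrections are uniformly bounded.

## 4. PAGE-PG in the Long Run

We first describe the mechanism informally. Suppose that arm 1 of a two-armed bandit is rare, and that its log-odds have just fallen by $u$. If the next correction batch contains only arm 1, the next fall is approximately

$$u+2\eta r_1(e^u-1).$$

For $r_1>0$, zero is a repelling fixed point of this map for every $\eta$. A loop applies the map at most $m$ times, and momentum damps it, but the coin can apply it any number of times. A step of size $y$ then occurs with probability about $1/y$, and it freezes the policy for about $e^y$ iterations.

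This suggests a repair. **Guarded PAGE-PG** fixes $\varrho>0$ and uses

$$p_t=\begin{cases}1&\text{if }\sum_{j=t'}^{t-1}\|\theta_{j+1}-\theta_j\|>\varrho,\\ p&\text{otherwise,}\end{cases}\tag{3}$$

where $t'<t$ is the last refresh. Refreshes triggered by accumulated movement were used in private optimization by Ganesh et al. (2023).

### 4.1 Theoretical Analysis

The technical lemmas are in Appendix B and the proofs are in Appendix C.

**Definition 4.1 (Regret).** Let $\Delta(\theta)=V^*-V(\theta)$ and $\mathrm{Reg}(T)=\sum_{t<T}\mathbb E\,\Delta(\theta_t)$.

Thus $\mathrm{Reg}(T)/T$ is the expected suboptimality of a uniformly chosen iterate, the usual output of these methods.

**Assumption 4.2 (Positive rewards and a suboptimal action).** All rewards are positive. There is a pair $(s,b)$ such that no optimal stationary policy plays $b$ with probability one at $s$.

**Assumption 4.3 (Predefined random switching).** The sequences $p_t,N_t,B_t$ are deterministic. For some $\kappa>0$ they satisfy $N_t,B_t\le(t+2)^\kappa$ and $\min\{p_t,1-p_t\}\ge e^{-(t+2)^\kappa}$.

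Assumption 4.3 includes all constant choices with $0<p<1$. It also allows $p_t$ to increase to one exponentially fast.

**Theorem 4.4.** Under Assumptions 4.2 and 4.3, for every $\eta>0$ and every $\theta_0$, PAGE-PG satisfies

$$\mathbb E\,\Delta(\theta_T)\ge\frac1{(\log T)^{1+o(1)}},\qquad \mathrm{Reg}(T)\ge\frac{T}{(\log T)^{1+o(1)}}\qquad(T\to\infty).$$

This does not contradict the near-optimality result of Gargiani et al. That result assumes global gradient dominance and uniformly bounded weight variance, and both fail here.

The next theorem shows that the exponent is sharp, and that bounding the weights does not restore a polynomial rate.

**Theorem 4.5.** Consider a two-armed bandit with $r_1>r_2>0$. Fix any $\eta>0$, $p,\alpha\in(0,1)$, $N$, $B$ and $\theta_0$.

1. PAGE-PG satisfies $\mathrm{Reg}(T)=\mathcal O(T/\log T)$. Hence $\mathrm{Reg}(T)=T/(\log T)^{1+o(1)}$.
2. DEF-PG satisfies $\mathrm{Reg}(T)=T\exp\big(-\Theta((\log T)^{3/4})\big)$.

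The other methods all have a range of safe step-sizes.

**Theorem 4.6.** Consider a $K$-armed bandit with a unique optimal arm. Take SVRPG, SRVRPG, STORM-PG or Guarded PAGE-PG, and fix all hyperparameters except $\eta$. There is $\eta_0>0$ such that $\mathrm{Reg}(T)=\mathcal O(\log T)$ for every $\eta\in(0,\eta_0]$ and every $\theta_0$.

**Corollary 4.7.** On the bandits of Theorem 4.5, every fixed configuration of PAGE-PG needs $\exp(\epsilon^{-1+o(1)})$ trajectories before its uniformly chosen output has expected suboptimality at most $\epsilon$. A suitable fixed configuration of SRVRPG needs $\tilde{\mathcal O}(\epsilon^{-1})$.

Finally, the guard preserves the stationarity guarantee, with no assumption on the weights.

**Proposition 4.8.** Consider any episodic MDP with bounded rewards and any policy class with $\|\nabla\log\pi_\theta\|\le G$ and $\|\nabla^2\log\pi_\theta\|\le M$. With $\varrho=1/(HG)$ and suitable $\eta,p,N,B,T$, Guarded PAGE-PG achieves $\frac1T\sum_{t<T}\mathbb E\|\nabla V(\theta_t)\|^2\le\epsilon^2$ using $\mathcal O(\epsilon^{-3})$ trajectories on average.

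*Table 1. Regret on two-armed bandits with $r_1>r_2>0$.*

| Method | Regret | Step-sizes |
|---|---|---|
| SVRPG, SRVRPG, STORM-PG | $\mathcal O(\log T)$ | small |
| PAGE-PG | $T/(\log T)^{1+o(1)}$ | all |
| DEF-PG | $T\exp(-\Theta((\log T)^{3/4}))$ | all |
| Guarded PAGE-PG | $\mathcal O(\log T)$ | small |

## 5. Conclusions, Limitations & Future Works

PAGE-PG and SRVRPG differ only in when they refresh, and they have the same stationarity guarantee. Their long-run returns are nevertheless exponentially far apart. Rule (3) closes the gap on bandits, which gives a precise sense in which adaptive switching beats predefined random switching. Three limitations remain.

**Asymptotic regime.** The lower bounds come from rare events and may require very large $T$, especially for small $\eta$. They do not cover decreasing step-sizes or tuning that depends on $T$. Theorem 4.6 and Proposition 4.8 also use different tunings.

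**Rewards and parametrization.** The amplification uses positive rewards, so a baseline may change the outcome. Neural policies are not covered.

**Upper bounds.** Theorem 4.4 holds for general finite MDPs, while our regret upper bounds concern bandits. The exact rate for longer horizons is left open.

## A. Algorithmic Description of Guarded PAGE-PG

**Input:** $\theta_0,\eta,N,B,p,\varrho$.

1. Compute $v_0$ by a refresh and set $S=0$.
2. For $t=1,2,\dots$:
   - Set $\theta_t=\theta_{t-1}+\eta v_{t-1}$ and add $\eta\|v_{t-1}\|$ to $S$.
   - Flip an independent coin with heads probability $p$.
   - If it shows heads or $S>\varrho$, refresh and set $S=0$. Otherwise use (2).

## B. Technical Lemmas

For the pair $(s,b)$ of Assumption 4.2, define

$$\nu_s(\theta)=1-\pi_\theta(b|s),\qquad \ell_a(x)=x(s,b)-x(s,a),\qquad |x|_s=\sum_a|x(s,a)|.$$

The first two lemmas hold for PAGE-PG, and for DEF-PG on bandits.

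**Lemma B.1.** Under the respective sampling distributions,

$$\mathbb E|g(\tau|\theta)|_s\le C\nu_s(\theta),\qquad \mathbb E|\psi(\tau|\theta,\theta')|_s\le C(\nu_s(\theta)+\nu_s(\theta')).$$

*Proof.* A visit to $s$ at time $j$ contributes $\mathbf 1\{a_j=a\}-\pi_\theta(a|s)$ to coordinate $(s,a)$ of the score. Its conditional absolute mean is $2\pi_\theta(a|s)(1-\pi_\theta(a|s))\le2\nu_s(\theta)$. This proves the first bound. The second follows from the triangle inequality and a change of measure. ∎

**Lemma B.2 (Freezing).** There is $C_0$ such that the following holds for all large $T$ and all $t_1<T$. Suppose that $\ell_a(\theta_{t_1+1})\ge4\log T$ and $\ell_a(v_{t_1})\ge C_0$ for every $a\ne b$. Then, with conditional probability at least $1/2$, we have $\nu_s(\theta_t)\le|\mathcal A|T^{-3}$ for all $t_1<t\le T$.

*Proof.* Let $t^*$ be the first $t>t_1$ with $\min_{a\neq b}\ell_a(\theta_t)<3\log T$. For $t_1<t<t^*$ we have $\nu_s(\theta_t)\le|\mathcal A|T^{-3}$.

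Iteration $t_1+1$ may be a correction. By Lemma B.1 and Markov's inequality, a large $C_0$ makes the probability of such a correction with $|\bar\psi|_s>C_0$ at most $1/4$.

Let $Y$ be the sum of $|\cdot|_s$ over all other refreshes and corrections at times $t_1<t<t^*$ with $t\le T$. The event $\{t<t^*\}$ is determined before batch $t$ is drawn, so Lemma B.1 gives $\mathbb EY\le CT^{-2}$. Thus $\mathbb P(Y>T^{-3/2})\le1/4$ for large $T$.

Outside these two bad events, $\ell_a(v_t)\ge-Y$ at all those times. Hence

$$\ell_a(\theta_t)\ge4\log T-\eta T^{-1/2}>3\log T\qquad\text{for }t_1<t\le\min\{t^*,T\},$$

which forces $t^*>T$. ∎

The next three lemmas use the setting of Theorem 4.5. Let $x=\theta(1)-\theta(2)$ and $q(x)=\pi(1)\pi(2)$. Then $e^{-|x|}/4\le q(x)\le e^{-|x|}$ and $|q'|\le q$.

Consider an epoch starting at $x_0=x$, with steps $w_j=x_{j+1}-x_j$ for $j<\Lambda$. Its length $\Lambda$ is geometric with mean $1/p$ and can be drawn in advance, independently of the samples. The refresh satisfies

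$$|w_0|\le C,\qquad \mathbb E|w_0|\le Cq(x),\qquad \mathbb Ew_0=2\eta(r_1-r_2)q(x).\tag{4}$$

By (1), $w_{j+1}-w_j$ is a batch average of the terms

$$\pm2\eta r_a\,\big(q(x_{j+1})-q(x_j)\big)/\varpi(a),\tag{5}$$

with the plus sign for $a=1$. For both methods, therefore,

$$\mathbb E\big[|w_{j+1}-w_j|\,\big|\,\text{past}\big]\le C|q(x_{j+1})-q(x_j)|\le C.\tag{6}$$

Put $D_j=\sum_{i<j}|w_{i+1}-w_i|$ and $D=D_{\Lambda-1}$.

**Lemma B.3.** For some $\beta\in(0,1/2]$, we have $\mathbb E[\Lambda^2D]\le Ce^{-(1+\beta)|x|}$ for all $x$.

*Proof.* Condition on $\Lambda$ and $w_0$. By (6), the conditional mean of $D$ is at most $C\Lambda$. This settles $|x|\le1$, so let $|x|>1$.

The indicator of $\{\Lambda|w_0|>|x|/8\}$ is at most $8\Lambda|w_0|\mathbf 1\{\Lambda>c|x|\}$. This event therefore contributes at most

$$C\,\mathbb E|w_0|\;\mathbb E[\Lambda^4;\Lambda>c|x|]\le Ce^{-(1+\beta)|x|}$$

for a small $\beta>0$.

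On the complementary event, let $j^*$ be the first $j$ with $D_j>1/(8\Lambda)$, and put $\rho=e^{-3|x|/4}$. For $j<\min\{j^*,\Lambda\}$, both $x_j$ and $x_{j+1}$ lie within $|x|/4$ of $x$. The left side of (6) is then at most $C\rho(|w_0|+D_j)$.

Since $|w_0|+D_j\le C$ before $j^*$, we first obtain $\mathbb ED_{j\wedge j^*}\le C\Lambda\rho$. Substituting this back gives

$$\mathbb ED_{(\Lambda-1)\wedge j^*}\le C\Lambda^2\rho(|w_0|+\rho).$$

By Markov's inequality, $\mathbb P(j^*<\Lambda)$ is at most $8\Lambda$ times this quantity. The corrections after $j^*$ have total conditional absolute mean at most $C\Lambda$. Thus the conditional mean of $D$ is at most $C\Lambda^4\rho(|w_0|+\rho)$. Multiplying by $\Lambda^2$ and averaging gives $C\rho^2=Ce^{-3|x|/2}$. ∎

**Lemma B.4.** For DEF-PG, let $W=\max_{j<\Lambda}|w_j|$. Then $\mathbb E\exp(c(\Lambda W)^{3/4})\le C$, uniformly in $x$.

*Proof.* Let $C_1$ bound $|w_{j+1}-w_j|$, and let $y$ be large. If $W>y$, there is a time $j<\Lambda$ with $|w_j|\in[y/2,y/2+C_1]$ after which $|w|$ exceeds $y$ before falling below $y/2$. Fix $j$ and follow the process until one of these two things happens. During this stretch the iterates move monotonically, in steps of length at least $y/2$.

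Put $c_1=1/(64C_1)$. At most $4c_1y+2$ steps have an endpoint in $[-c_1y^2,c_1y^2]$, and their corrections total at most $y/8$. The absolute values of the remaining corrections must therefore have a sum $Y\ge y/4$.

By (6), their conditional means sum to at most $\mu=Ce^{-c_1y^2}$. Since $e^{\lambda u}\le1+u(e^{\lambda C_1}-1)/C_1$ on $[0,C_1]$, the exponential supermartingale bound gives

$$\mathbb P(Y\ge y/4)\le\exp\big(-\lambda y/4+\mu e^{\lambda C_1}/C_1\big).$$

Take $\lambda=c_1y^2/C_1$ and sum over $j$. This yields $\mathbb P(W>y\,|\,\Lambda)\le C\Lambda e^{-cy^3}$. The claim follows from $(\Lambda W)^{3/4}\le\Lambda+W^3$. ∎

Let $X_n$ be the value of $x$ at the $n$-th refresh. This sequence is a Markov chain.

**Lemma B.5.** Let $f$ be positive and decreasing, with $f(x)\to0$ as $x\to\infty$. Suppose that, for some bounded interval $J$,

$$\mathbb E[f(X_{n+1})\,|\,X_n=x]-f(x)\le-ce^{-2|x|}+C\mathbf 1_J(x).\tag{7}$$

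Then $\mathrm{Reg}(T)\le CT/f(-\tfrac14\log T)+CT^{3/4}$.

*Proof.* Choose $x^*$ with $f(x^*)\le\frac12\inf_Jf$. From any point of $J$, a bounded number of one-step epochs that sample only arm 1 takes the chain beyond $x^*$. The probability of this event is bounded below.

The process $f(X_n)$, stopped on entering $J$, is a nonnegative supermartingale. So the probability of returning to $J$ from beyond $x^*$ is at most $1/2$. The expected number of visits to $J$ is therefore finite.

Summing (7), with and without stopping at the first $X_n<-y$, now gives

$$\mathbb P(\inf_nX_n<-y)\le C/f(-y),\qquad \sum_n\mathbb Ee^{-2|X_n|}\le C.$$

Take $y=\frac14\log T$. The first $T$ iterations belong to the first $T$ epochs, which we split into three groups.

- Epochs with $X_n<-y$ contribute at most $RT\,\mathbb P(\inf_nX_n<-y)$ to $\mathrm{Reg}(T)$.
- The expected number of epochs with $|X_n|\le y$ is at most $C\sqrt T$. Each costs at most $R/p$ in expectation.
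- The suboptimality is Lipschitz in $x$ and at most $Re^{-x}$. By (4) and Lemma B.3, an epoch with $X_n>y$ costs at most $C\,\mathbb E[\Lambda e^{-y}+\Lambda^2(|w_0|+D)]\le CT^{-1/4}$. ∎

The last lemma concerns $K$-armed bandits. Its use of $e^{-\theta(a)}$ and of the drift of the optimal logit follows Lattimore (2026). Write $q_a=\pi(a)(1-\pi(a))$.

**Lemma B.6.** Suppose the optimal arm is unique. Let $(\vartheta_n)$ be an adapted process with bounded initial value and $\sum_a\vartheta_n(a)=0$. Suppose that, for constants $m,C_2>0$ independent of $\eta$, its increments $\xi$ satisfy

$$\|\xi\|\le C_2,\qquad |\mathbb E_n\xi(a)-\eta m\,\partial_aV|\le C_2\eta^2q_a,\qquad \mathbb E_n\xi(a)^2\le C_2\eta^2q_a.\tag{8}$$

Here $\mathbb E_n$ is conditional on the past, and $\partial_aV,q_a$ are evaluated at $\vartheta_n$. Then $\sum_{n<T}\mathbb E\Delta(\vartheta_n)=\mathcal O(\log T)$ for all $\eta$ below a threshold depending only on the bandit, $m$ and $C_2$.

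*Proof.* Let arm 1 be optimal. Put $\Delta_a=r_1-r_a$ and $\Delta_{\min}=\min_{a>1}\Delta_a$. Then $\Delta=\sum_a\pi(a)\Delta_a$ and $\partial_aV=\pi(a)(\Delta-\Delta_a)$. Define

$$Q=\sum_ae^{\vartheta(a)},\qquad Y=M_0e^{-\vartheta(1)}+\sum_{a>1}e^{-\vartheta(a)},\qquad M_0=\frac{3(1+\sum_a\Delta_a)}{\Delta_{\min}}.$$

The logits sum to zero, so $1\le Q\le KY^{K-1}$ and $\vartheta(1)\le(K-1)\log Y$. Let a prime denote the next value. Using $e^{-\vartheta(a)}\pi(a)=1/Q$, Taylor's theorem and (8) give

$$\mathbb E_nY'-Y\le\frac{\eta m}{Q}\Big(\sum_a\Delta_a-M_0\Delta\Big)+\frac{C\eta^2}Q,\qquad \mathbb E_n(Y'-Y)^2\le\frac{C\eta^2Y}{Q}.\tag{9}$$

*Case $\pi(1)\le2/3$.* Here $\Delta\ge\Delta_{\min}/3$, so the bracket in (9) is at most $-1$. Since $Y'/Y$ is bounded, for small $\eta$,

$$\mathbb E_nY'^K\le Y^K-(K\eta m-C\eta^2)Y^{K-1}/Q\le Y^K-\eta m/2.$$

*Case $\pi(1)>2/3$.* Put $O=(1-\pi(1))/\pi(1)$ and $U=K\log Y+(3K+3)\log(2O)$. The function $U$ is a combination of log-sum-exp functions, so its first two derivatives are bounded. Moreover,

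$$\langle\nabla\log Y,\nabla V\rangle\le\max_a|\partial_aV|\le\Delta,\qquad \langle\nabla\log O,\nabla V\rangle\le\max_{a>1}\partial_aV-\partial_1V\le-\Delta/3.$$

Since $\sum_aq_a\le2\Delta/\Delta_{\min}$, we get $\mathbb E_ne^{U'-U}\le1-\eta m\Delta+C\eta^2\Delta\le1$ for small $\eta$.

The function $\Phi=\min\{Y^K,e^U\}$ equals $Y^K$ in the first case and $e^U$ in the second. Hence

$$\mathbb E_n\Phi'\le\Phi-\tfrac{\eta m}2\mathbf 1\{\pi(1)\le2/3\},$$

and the expected number of occurrences of the first case is finite.

For small $\eta$, (8) also gives $\mathbb E_n\xi(1)\ge\eta m\,\pi(1)\Delta/2$. By (9), $\mathbb EY_T=\mathcal O(T)$. Jensen's inequality yields

$$\frac{\eta m}2\sum_{n<T}\mathbb E[\pi(1)\Delta]\le(K-1)\log\mathbb EY_T-\mathbb E\vartheta_0(1)=\mathcal O(\log T).$$

This bounds the regret incurred in the second case. ∎

## C. Proof of the Main Theoretical Results

### Proof of Theorem 4.4

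We prescribe an initial sequence of coin outcomes and samples that freezes the policy, and then bound its probability from below.

**Two trajectories.** By compactness of the set of stationary policies, there is $c_0>0$ such that $\nu_s(\theta)\le c_0$ implies $\Delta(\theta)\ge c_0$. Assumption 4.2 also implies that $s$ is reachable and that there is an action $a^\circ\ne b$.

Take a shortest feasible path to $s$. Its states are distinct, so some deterministic policy $\mu$ follows it and has $\mu(s)=b$. Let $\mu^\circ$ agree with $\mu$ except that $\mu^\circ(s)=a^\circ$. Extend the path to feasible trajectories $\tau$ and $\tau^\circ$ that follow $\mu$ and $\mu^\circ$, respectively.

Let $\nu(\theta)$ be the maximum of $1-\pi_\theta(\mu(s')|s')$ over the states $s'$ on these two trajectories. Let $n_h$ count the visits of $\tau^\circ$ to $s$ up to time $h$. Put $n=n_{H-1}\ge1$ and $d=e_{s,b}-e_{s,a^\circ}$, where $e_{s,a}$ are the coordinate vectors. Along $\tau^\circ$, differentiating the softmax gives

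$$Z_{\theta,h}=-n_hd+\mathcal O(\nu(\theta)),\qquad \nabla Z_{\theta,h}=\mathcal O(\nu(\theta)).\tag{10}$$

Adding a nonnegative multiple of $d$ to $\theta$ does not increase $\nu$.

**A scalar orbit.** Using the rewards of $\tau^\circ$, define

$$F(u)=u+2\eta\sum_h\gamma^hr_hn_h(e^{n_hu}-1),\qquad u\ge0.$$

This increasing function satisfies $F(u)\ge(1+c)u$. Also $F(u)=\Theta(u)$ for $u\le1$ and $F(u)=\Theta(e^{nu})$ for $u\ge1$. From $xe^x\le(1+x)(e^x-1)$ we obtain

$$uF'(u)\le(1+nu)F(u).\tag{11}$$

Fix $\zeta>0$ and set

$$z=\frac{1+\zeta}{n}\log\log T,\qquad\delta=(\log z)^{-5}.$$

Let $k$ be minimal with $F^{-k}(z)\le\delta$, and put $z_j=F^{j-k}(z)$ for $0\le j\le k$. The growth bounds on $F$ give

$$z_0=\Theta(\delta),\qquad k=\mathcal O(\log z),\qquad \sum_{i\le j}z_i=\mathcal O(z_j).$$

They also show that $z_{k-1},z_{k-2},z_{k-3}$ are of order $\log z$, $\log\log z$ and $\log\log\log z$. Consequently,

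$$\prod_{j<k}(1+2nz_j)\le(1+2nz_{k-1})(1+2nz_{k-2})e^{Cz_{k-3}}=\mathcal O(\log^2z).\tag{12}$$

**Step 1: steering.** Consider a refresh whose samples all equal $\tau$, or all equal $\tau^\circ$. Let $s'$ be a visited state and $a$ the action played there. The step adds $\chi(e_a-\pi(\cdot|s'))$ to the logits at $s'$, where $\chi>0$ depends only on $\eta$, the trajectory and $s'$. Logits at unvisited states do not change.

The odds $O=\pi(a|s')/(1-\pi(a|s'))$ are thereby multiplied by a factor between $e^{\chi/(1+O)}$ and $e^{2\chi/(1+O)}$. So $\log O$ grows by at least $\chi/2$ while $O\le1$, and $O$ grows by at least $\chi/2$ afterwards. The increase in $O$ never exceeds $e^{2\chi}$.

First prescribe $\lceil1/\delta\rceil$ refreshes with $\tau^\circ$. Every action on $\tau^\circ$ then has odds at least $c/\delta$.

Next prescribe refreshes with $\tau$. At each of them, with the constant $\chi$ belonging to $\tau$ and $s$,

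$$\langle d,\eta v_t\rangle=\chi\big(1-\pi_{\theta_t}(b|s)+\pi_{\theta_t}(a^\circ|s)\big)=\Theta(\nu_s(\theta_t)).\tag{13}$$

Stop at the first refresh $t_0$ at which (13) is at most $z_0$. The log-odds of $b$ start this phase in $[-C/\delta,0]$, so the phase lasts $\Theta(1/\delta)$ iterations. The odds of $\mu(s')$ never decrease for $s'\ne s$, and every such state on $\tau$ or $\tau^\circ$ has been updated at least $c/\delta$ times. Hence $\nu(\theta_{t_0})=\mathcal O(\delta)$.

One step changes (13) by a factor $e^{\mathcal O(\nu_s(\theta_t))}$. This factor is bounded, so $\nu_s(\theta_{t_0-1})=\mathcal O(\delta)$, and the last factor is $1+\mathcal O(\delta)$.

Write $w_j=\eta v_{t_0+j}$, $u_j=\langle d,w_j\rangle$ and $w_j^\perp=w_j-u_jd/2$. We have shown that

$$t_0+\|\theta_{t_0}\|=\mathcal O(1/\delta),\qquad\|w_0\|=\mathcal O(\delta),\qquad u_0=z_0(1+\mathcal O(\delta)).$$

**Step 2: amplification.** Prescribe $k$ corrections whose samples all equal $\tau^\circ$. We prove by induction that, for large $T$ and $j\le k$,

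$$\lambda_j:=|\log(u_j/z_j)|\le\tfrac12,\qquad\|w_j^\perp-w_0^\perp\|\le z_j/\log^2z.\tag{14}$$

This holds for $j=0$. Assume it up to some $j<k$. Then $\|w_j\|=\mathcal O(u_j)$, $u_j=\mathcal O(\log z)$ and $\sum_{i\le j}\|w_i^\perp\|=o(1)$. Every point of the segment from $\theta_{t_0+j}$ to $\theta_{t_0+j+1}$ is therefore within $o(1)$ of $\theta_{t_0}$ plus a nonnegative multiple of $d$. So $\nu=\mathcal O(\delta)$ on this segment.

Integrating (10) along the segment shows that $Z_{\theta,h}$ changes by $\mathcal O(\delta u_j)$ and that $\log\omega_h=n_hu_j+\mathcal O(\delta u_j)$. Substituting into $\psi$ gives

$$w_{j+1}-w_j=\tfrac12(F(u_j)-u_j)\,d+\mathcal O(\delta u_je^{nu_j}).\tag{15}$$

The error is $\mathcal O(\delta F(u_j)\log z)$, so $u_{j+1}=F(u_j)(1+\mathcal O(\delta\log z))$. By (11),

$$\lambda_{j+1}\le(1+2nz_j)\lambda_j+C\delta\log z.$$

Unrolling this recursion with (12) gives $\lambda_{j+1}=\mathcal O(\delta\log^4z)=o(1)$. Summing the errors in (15) gives $\|w_{j+1}^\perp-w_0^\perp\|=\mathcal O(\delta z_{j+1}\log z)$. Both bounds are stronger than (14), which closes the induction. In particular,

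$$w_k=\tfrac z2d+o(z).$$

So far we have prescribed $\mathcal O(1/\delta)$ iterations, all sampling from parameters of norm $\mathcal O(1/\delta)$. Each prescribed trajectory has probability at least $e^{-C/\delta}$. By Assumption 4.3, the whole sequence has probability at least $\exp(-C\delta^{-\kappa-2})=e^{-o(z)}$.

**Step 3: one large weight.** Let $t_1=t_0+k+1$, so that $\theta_{t_1}=\theta_{t_1-1}+w_k$. The function $\log p(\tau^\circ|\cdot)$ is globally Lipschitz. Using this for the $o(z)$ part of $w_k$, and (10) for the part along $d$, we obtain

$$p(\tau^\circ|\theta_{t_1})=e^{-nz+o(z)},\qquad\omega_{H-1}=e^{nz+o(z)}.$$

Prescribe that iteration $t_1$ is a correction and that its first sample is $\tau^\circ$. This has conditional probability $e^{-nz+o(z)}$.

For $a\ne b$ and $\theta=\theta_{t_1-1}$, this sample satisfies

$$\ell_a(Z_{\theta,h})=-n_h\big(\pi_\theta(b|s)-\pi_\theta(a|s)+\mathbf 1\{a=a^\circ\}\big)\le-n_h/2.$$

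Since rewards are positive and scores are bounded, $\ell_a(\psi)\ge c\,\omega_{H-1}-C$. By Lemma B.1, with probability at least $1/2$ the other samples contribute at most $C$ to $|\bar\psi|_s$. As $B_{t_1}=e^{o(z)}$ and $\|v_{t_1-1}\|=\mathcal O(z)$, we then have

$$\ell_a(v_{t_1})\ge e^{nz-o(z)}=(\log T)^{1+\zeta-o(1)}\qquad\text{for all }a\ne b.$$

Since $\|\theta_{t_1}\|=\mathcal O(z)$, the hypotheses of Lemma B.2 hold for large $T$. Therefore

$$\mathbb P\big(\Delta(\theta_t)\ge c_0\text{ for all }t_1<t\le T\big)\ge(\log T)^{-1-\zeta-o(1)}.$$

Both claims follow, because $t_1=o(T)$ and $\zeta>0$ is arbitrary. ∎

### Proof of Theorem 4.5

Write the displacement of an epoch as $\Lambda w_0+\xi'$, where $|\xi'|\le\Lambda D$.

**Upper bound for PAGE-PG.** Let $f(x)=\log(1+e^{-\lambda x})$ with $0<\lambda<\beta$. For small $\lambda$, (4) and the geometric tail of $\Lambda$ give

$$\mathbb Ee^{-\lambda\Lambda w_0}-1\le-2\lambda\eta(r_1-r_2)q(x)/p+C\lambda^2q(x)\le-cq(x).$$

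The function $f$ is Lipschitz and satisfies $f(x+t)-f(x)\le(e^{-\lambda t}-1)/(1+e^{\lambda x})$. By Lemma B.3, its drift is at most

$$-ce^{-(1+\lambda)|x|}+Ce^{-(1+\beta)|x|}.$$

This implies (7). Since $f(-y)\ge\lambda y$, Lemma B.5 gives $\mathrm{Reg}(T)=\mathcal O(T/\log T)$. The lower bound is Theorem 4.4.

**Upper bound for DEF-PG.** Let $f=e^{-\lambda\phi}$, where $\phi(x)=\int_0^x(1+t^2)^{-1/8}dt$ and $\lambda>0$ is small. We have $|\phi(x+t)-\phi(x)|\le\min\{|t|,2|t|^{3/4}\}$ and

$$|f''(x+t)|\le Cf(x)(1+|x|)^{-1/2}(1+|t|)e^{\lambda|t|}.$$

Taylor's theorem and (4) give

$$\frac{\mathbb Ef(x+\Lambda w_0)}{f(x)}-1\le q(x)\big[-c(1+|x|)^{-1/4}+C(1+|x|)^{-1/2}\big].$$

Adding $\xi'$ changes this ratio by at most $\mathbb E[|\xi'|e^{2\lambda(\Lambda W)^{3/4}}]$. Since $|\xi'|\le2\Lambda W$, Hölder's inequality and Lemmas B.3 and B.4 bound this, for small $\lambda$, by

$$(\mathbb E|\xi'|)^{1-\beta/4}\Big(\mathbb E\big[2\Lambda We^{(8\lambda/\beta)(\Lambda W)^{3/4}}\big]\Big)^{\beta/4}\le Ce^{-(1+\beta/2)|x|}.$$

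Thus (7) holds. Since $f(-y)\ge e^{cy^{3/4}}$ for $y\geq1$, Lemma B.5 gives the upper bound.

**Lower bound for DEF-PG.** Write $\pi_j$ for the probability of arm 1. A fixed number of refreshes that sample only arm 2 starts an epoch with $\pi_0\le1/4$ and a fixed step $w_0<0$. While the steps remain negative,

$$\tfrac12(\pi_j-\pi_{j+1})\le q(x_j)-q(x_{j+1})\le\pi_j,\qquad \frac{\pi_j}{\pi_{j+1}}-1=(1-\pi_j)(e^{|w_j|}-1),$$

and $(1-\alpha)\pi_j\le\varpi(1)\le\pi_j$. By (5), each successive correction that samples only arm 1 increases $|w_j|$ by an amount in $[c,C]$.

Prescribe $k=\lceil(\log T)^{1/4}\rceil$ such corrections. During them $|x_j|\le Ck^2$, so they have probability at least $e^{-Ck^3}$. They end with $w_k\le-ck$.

Next prescribe $\lceil C'k^3\rceil$ corrections that sample only arm 2. Each has probability at least $(1-p)(3/4)^B$. Since $\varpi(2)\ge3/4$ and the differences of $q$ in (5) telescope, they reduce $|w|$ by at most a constant in total.

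For large $C'$ we reach $x\le-4\log T$ with $w\le-ck/2$. Lemma B.2 with $b=2$ now gives $\mathrm{Reg}(T)\ge cTe^{-Ck^3}$. ∎

### Proof of Theorem 4.6

Here constants do not depend on $\eta\le1$. All updates preserve the sum of the logits, so we may take it to be zero.

Each $\partial_a\pi(a')$ is, up to sign, a sum of products of two probabilities. Also $|\partial_a\pi(a')|\le\pi(a')$ and $\sum_{a'}|\partial_a\pi(a')|=2q_a$. Hence, whenever $\|\theta'-\theta\|$ is bounded by a constant, (1) gives

$$\|\psi\|\le C\|\theta'-\theta\|,\qquad|\partial_aV(\theta')-\partial_aV(\theta)|\le\mathbb E|\psi(a)|\le Cq_a\|\theta'-\theta\|,\tag{16}$$

where $\psi(a)$ is coordinate $a$ of $\psi$. Over such distances, $q_a$ and $\Delta$ change by bounded factors. Moreover $\|g\|\le2R$ and $\mathbb E|g(a)|\le2Rq_a$.

**Methods with epochs.** Let $\vartheta_n$ be the iterate at the $n$-th refresh. Let $\Lambda_0$ be the loop length or, for Guarded PAGE-PG, an independent geometric length drawn at the start of the epoch. The actual length is $\Lambda\le\Lambda_0$.

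Within an epoch, the estimates $v_j$ and the total displacement are bounded by $C$. For the loops this follows from (16) by induction over $m$ steps. For the guard, corrections are applied along a path of length at most $\varrho$, so $\|v_j\|\le2R+C\varrho$.

By (16), conditionally on $\Lambda_0$,

$$\mathbb E\big[|v_j(a)-v_0(a)|\,\mathbf 1\{j<\Lambda\}\big]\le C\eta jq_a.$$

The guard cannot fire before $c/\eta$ steps, so $\Lambda_0-\Lambda\le C\eta\Lambda_0^2$. The displacement $\xi$ of the epoch therefore satisfies

$$\mathbb E\big[|\xi(a)-\eta\Lambda_0v_0(a)|\,\big|\,\Lambda_0\big]\le C\eta^2\Lambda_0^2q_a,\qquad|\xi(a)|\le C\eta\Lambda_0.$$

The estimate $v_0$ is unbiased and independent of $\Lambda_0$, which has all moments. Thus (8) holds with $m=\mathbb E\Lambda_0$. An epoch incurs regret at most $C\Lambda_0\Delta(\vartheta_n)$, so Lemma B.6 gives the claim.

**STORM-PG.** For small $\eta$, (16) and induction give

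$$\|v_t\|\le2R\alpha+(1-\alpha)(1+C\eta)4R\le4R.$$

For $t\ge1$, define $\vartheta_t=\theta_t+\eta\frac{1-\alpha}\alpha v_{t-1}$, which is determined before batch $t$ is drawn. Then

$$\vartheta_{t+1}-\vartheta_t=\eta\bar g+\eta\tfrac{1-\alpha}\alpha\bar\psi,\qquad\|\vartheta_t-\theta_t\|\le C\eta.$$

By (16), condition (8) holds with $m=1$. Since $\Delta(\theta_t)\le C\Delta(\vartheta_t)$, Lemma B.6 applies again. ∎

### Proof of Corollary 4.7

With fixed batch-sizes, $T$ iterations use $\Theta(T)$ trajectories. It remains to solve $\mathrm{Reg}(T)/T\le\epsilon$ using Theorems 4.5 and 4.6. ∎

### Proof of Proposition 4.8

We adapt the analysis of Gargiani et al. Put

$$\sigma=\frac{GR}{(1-\gamma)^2},\qquad L=\frac{RM}{(1-\gamma)^2}+\frac{4RG^2}{(1-\gamma)^3},$$

so that $\|g\|\le\sigma$. If $\|\theta'-\theta\|\le\varrho$, then $|\log\omega_h|\le(h+1)G\|\theta'-\theta\|\le1$. Hence $|\omega_h-1|\le2(h+1)G\|\theta'-\theta\|$ and $\|\psi\|\le L\|\theta'-\theta\|$. Taking expectations shows that $V$ is $L$-smooth.

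Choose $B=1$, $p=1/N$, $\eta=1/(4L\sqrt N)$ and $T=\lceil N^{3/2}\rceil$. The constants below do not depend on $N$. Let $e_t=v_t-\nabla V(\theta_t)$ and $S=\sum_{t<T}\mathbb E\|v_t\|^2$.

Let $I_t$ indicate that the guard fires at iteration $t$. It is determined before batch $t$ is drawn, so

$$\mathbb E\|e_{t+1}\|^2\le(1-p)\mathbb E\|e_t\|^2+L^2\eta^2\mathbb E\|v_t\|^2+(p+\mathbb EI_{t+1})\sigma^2/N.$$

Distinct firings use disjoint path segments of length greater than $\varrho$. Thus $\sum_{t=1}^T\mathbb EI_t\le\eta\sqrt{TS}/\varrho$. Summing the recursion and applying Young's inequality,

$$\sum_{t<T}\mathbb E\|e_t\|^2\le\sigma^2+\frac S{16}+\frac{T\sigma^2}N+\frac{\sigma^2\eta}{\varrho}\sqrt{TS}\le\frac S4+\frac{CT}N.$$

Since $\eta L\le1/2$, smoothness gives

$$\sum_{t<T}\mathbb E\|\nabla V(\theta_t)\|^2+\frac S2\le\frac{2\Delta(\theta_0)}\eta+\sum_{t<T}\mathbb E\|e_t\|^2.$$

As $1/\eta=\mathcal O(T/N)$, both $\sum_{t<T}\mathbb E\|\nabla V(\theta_t)\|^2$ and $S$ are $\mathcal O(T/N)$. The expected number of trajectories is at most

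$$N+2T+N\eta\sqrt{TS}/\varrho=\mathcal O(T).$$

Taking $N=\lceil C\epsilon^{-2}\rceil$ completes the proof. ∎
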